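# Differentially Private Matrix Completion: $n^{2/3}$ Users Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many users are needed to complete a preference matrix of bounded nuclear norm under user-level joint differential privacy. Jain, Thakkar and Thakurta showed that about $n^{5/4}$ users suffice when each reveals $\sqrt n$ of her $n$ preferences. Later work reduced this to about $n$ for incoherent matrices of exactly low rank. We show that the answer is $n^{2/3}$, assuming only bounded entries and the nuclear norm bound. More generally, it is $n/s^{2/3}$ when each user reveals $s$ preferences. For constant $\epsilon$, $s\le n^{3/5}$ and at most $n$ users, we also obtain the minimax error. The algorithm runs in polynomial time when $\delta$ is inverse polynomial.

## 1 Introduction

A recommendation system sees a few entries of a matrix $Y^*\in\mathbb R^{m\times n}$, whose rows are users and whose columns are items, and has to predict the rest. Predictions for one user draw on the ratings of others and can therefore leak them. Jain, Thakkar and Thakurta [JTT18] gave the first algorithm for this problem with both user-level privacy and a provable error bound. They left open the optimal dependence of the error on $m$ and $n$. We address the following question: *how many users does accurate private completion require?*

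***Notion of privacy:*** As in [JTT18], we use joint differential privacy (Joint DP) [KPRU14]. A user's predictions may depend freely on her own ratings, but the predictions given to everyone else must together reveal little about her.

***Granularity of privacy:*** Our algorithm protects a user's entire record, including which items she rated. Our lower bound applies even if only the values of her ratings are protected.

### 1.1 Problem definition: Matrix completion

For $r\ge1$, let
$$\mathcal Y_r=\{Y^*\in[-1,1]^{m\times n}:\ \|Y^*\|_{\sf nuc}\le\sqrt{rmn}\}.$$
This class contains all matrices of rank at most $r$ with entries in $[-1,1]$, and also matrices of full rank. Each entry is revealed independently with probability $s/n$, so a user reveals $s$ entries on average. Let $\Omega$ be the set of revealed positions, and let ${\sf P}_\Omega$ set all other entries to zero. Given $\Omega$ and ${\sf P}_\Omega(Y^*)$, the goal is to output $Y$ with small generalization error
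$$F(Y)=\frac1{mn}\|Y-Y^*\|_F^2 .$$
This is the problem of [JTT18], with the Bernoulli form of uniform sampling. Their main theorem concerns $r=O(1)$ and $s=\sqrt n$. We do not assume $m>n$.

#### 1.1.1 Our contributions

**Informal Theorem 1.1** (Corresponds to Theorems 3.2 and 4.1). *Let $r=O(1)$ and $s=\sqrt n$. There is an $(\epsilon,\delta)$-Joint DP algorithm with expected error*
$$\tilde O\Big(\sqrt{n^{2/3}/(\epsilon m)}+n^{-1/6}\Big).$$
*For constant $\epsilon$ and small $\delta$, every Joint DP algorithm has worst-case expected error $\Omega(\min\{1,\sqrt{n^{2/3}/m}\})$.*

The algorithm combines two ideas.

***Noise at the scale of a non-private residual:*** Each item has about $N=ms/n$ ratings. One user changes $s$ item averages by $1/N$ each, so the Gaussian mechanism needs $N\gg\sqrt s$. The nuclear norm bound, however, lets a *non-private* pilot estimate fit most of the matrix with root mean square error about $N^{-1/2}$. If we subtract the pilot, average the residual, and add the pilot back, the change drops to $N^{-3/2}$. Then $N\gg s^{1/3}$ suffices. The main work is to construct a pilot that hardly moves when any one user is deleted.

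***Auditing deletions:*** The pilot is stable with high probability over $\Omega$, whereas privacy must hold for every input. The algorithm therefore measures its own privacy loss on random subsets of users before it releases anything.

### 1.2 Comparison to prior work

| Result | Assumption on $Y^*$ | Bound on $m$ |
|---|---|---|
| Private Frank-Wolfe [JTT18] | nuclear norm | $n^{5/4}$ |
| Private ALS [CJK+21] | exact low rank, incoherent, well conditioned | $n$ |
| Theorem 3.2 (this work) | nuclear norm | $n^{2/3}$ |
| Lower bound, Theorem 4.1 (this work) | nuclear norm | $n^{2/3}$ |

*Table 1: Number of users for vanishing error when $s=\sqrt n$ and $r=O(1)$, omitting privacy parameters and logarithms.*

In this setting, Corollary 3.1 of [JTT18] evaluates to $\tilde O(\sqrt{n^{5/4}/(\epsilon m)}+n^{-1/6})$. Our bound has the same form with $2/3$ in place of $5/4$.

The convergence theorem of Chien et al. [CJK+21] asks for $m\gtrsim n/\sqrt s=n^{3/4}$ even when a good initialization is supplied. Wang, Zhao and Kolar [WZK23] sharpen the guarantees for low-rank matrices by a factorization method. The bounds for exactly low-rank matrices decay faster than ours when $m$ is large, but they do not cover $\mathcal Y_r$.

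*Sources of the techniques.* We build on the following known ideas.

- Fresh samples in each iteration come from the golfing scheme [Gro11]. Debiasing a pilot is standard in inference for matrix completion [XY21].
- We release a randomized range sketch [HMT11], as was done privately in [HR12]. Gaussian noise shaped by the data appears in [BBDS12].
- The audit is a form of propose-test-release [DL09]. Versions that only delete records are due to [KL23, GKK+23], and the latter also tests the privacy loss directly. Subsampling is used to speed up related mechanisms in [BLMS26].
- The lower bound uses fingerprinting [BUV14] in its score form [CWZ23]. Fingerprinting on tight clusters is due to [PTU24], and on several clusters to [Tsf24].

## 2 Background: Notions of privacy

A dataset has one record per user, consisting of her revealed positions and their values. Two datasets are *$i$-neighbors* if they differ only in the record of user $i$.

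**Definition 2.1** (Standard DP [DMNS06]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$ for all $i$, all $i$-neighbors $D,D'$ and all events $O$.

**Definition 2.2** (Joint DP [KPRU14]). An algorithm with one output per user is $(\epsilon,\delta)$-Joint DP if the same inequality holds with $\mathcal A$ replaced by $\mathcal A_{-i}$, the tuple of outputs for the users other than $i$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

## 3 Private matrix completion via a stable pilot

We write $\|\cdot\|$ for the Euclidean and spectral norms and $B_i$ for row $i$ of $B$. A *line* of a matrix is a row or a column.

***Parameters:*** Let $\Lambda$ be the least odd integer above $C_0\ln(n/\delta)$, for a large absolute constant $C_0$. Set
$$\rho=\frac{s}{n\Lambda^3},\qquad a=(n\rho)^{1/3},\qquad u=\frac a{\sqrt\rho},\qquad g=\frac a\rho=\frac{\Lambda^2n}{s^{2/3}},$$
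$$q=\Big\lfloor\min\Big\{a^2,\ \frac1\rho,\ \frac{\epsilon m}{4\Lambda g}\Big\}\Big\rfloor,\qquad w=qg.$$
The released sketch has $q$ rows and typically uses at most $w$ users. If $q<\Lambda^{32}$, the algorithm outputs $Y=0$. Otherwise put
$$\sigma_t=\sqrt{wn}\,\Big(1-\frac1{2\Lambda}\Big)^{t-1},\qquad b_t=\min\{\sqrt{a\sigma_t},\,16\sqrt n\},\qquad \theta_t=\frac{\Lambda^7u}{b_t},$$
and let $T$ be the largest integer with $b_{T+1}\ge\Lambda^8u$. At stage $t$, the number $\sigma_t$ will bound the spectral norm of the residual, and $b_t$ will bound the norms of its lines.

***Batches:*** Each user keeps each revealed entry with probability $(1-(1-\rho)^{\Lambda^3})n/s\le1$. She labels a kept entry with a rate-$\rho$ random subset of $[\Lambda^3]$, conditioned to be nonempty. The labels define $\Lambda^3$ *batches*. Under our sampling model the batches are independent, and each contains every position independently with probability $\rho$.

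For a batch $\Omega'$, write
$${\sf S}(B)=\rho^{-1}{\sf P}_{\Omega'}(B),\qquad {\sf N}(B)={\sf S}(B)-B.$$
One batch is reserved for the local component. A batch is *fresh* if it is not reserved and has not been used earlier in the current run. All runs take batches in the same order.

***Algorithmic ideas:*** Algorithm 1 maintains a pilot $X$ and its residual $E$. Without sampling, its update would map each singular value $x$ of $E/\sigma_t$ to $x-x^\Lambda/\Lambda$. This map shrinks the largest singular values and is 1-Lipschitz, so it does not amplify perturbations. Its high degree suppresses sampling noise. A noisy filter removes lines with a large residual, which takes the place of an incoherence assumption. The last step releases a sketch of the debiased pilot, with extra noise shaped by the updates.

> **Algorithm 1: ${\sf Sketch}(S)$, for a set $S$ of users**
>
> Initially all rows in $S$ and all columns are *active*, and $X=0$. At every moment, $Y^{\sf act}$ is the $S\times[n]$ submatrix of $Y^*$ with inactive lines set to zero, and $E=Y^{\sf act}-X$. Only revealed entries of $E$ are accessed.
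>
> For $t=1,\dots,T$:
>
> 1. *Update.* With $\Lambda$ fresh batches, let $A_j={\sf S}_j(E)/\sigma_t$ for odd $j$ and $A_j={\sf S}_j(E)^\top/\sigma_t$ for even $j$. Set $P_t=A_1$, $Q_t=\frac{\sigma_t}\Lambda A_2\cdots A_\Lambda$ and $X\leftarrow X+P_tQ_t$.
> 2. *Filter.* Take a fresh batch $\Omega'$. Give each line the score $\max\{b_{t+1}/8,\,x\}+\mathcal N(0,b_{t+1}^2/\Lambda^2)$, where $x$ is the norm of that line in $\rho^{-1/2}{\sf P}_{\Omega'}(E)$. Permanently deactivate the lines with score above $b_{t+1}/4$, and set them to zero in $X$.
>
> *Release.* Draw $\Gamma\in\mathbb R^{n\times q}$ and $G\in\mathbb R^{q\times n}$ with i.i.d. $\mathcal N(0,1)$ entries, and $H_t\in\mathbb R^{q\times n}$ with i.i.d. $\mathcal N(0,\theta_t^2)$ entries. Let $U=X\Gamma/\sqrt{nq}$, and let $W$ be the diagonal indicator matrix of the active columns. With a fresh batch, return
> $$Z=U^\top\big(X+{\sf S}(E)\big)+\sum_{t=1}^TH_tQ_tW+\Lambda^{17}g\,G.$$

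*The audit.* For $i\in S$, the *replay without $i$* repeats the computation on $S\setminus\{i\}$, reusing $\Gamma$ and the realized scores of all other lines. We mark its matrices with primes and give them a zero row for user $i$. The *$i$-transcript* of the run lists, in order:

- the scores of all lines other than row $i$;
- the matrix $\Gamma$;
- the matrices $\tilde H_t=H_t+(U-U')^\top P_t$;
- the output $Z$.

Condition on the data, the batches, and the noise in the scores of row $i$. Given its predecessors, each block of the transcript is a spherical Gaussian with a computable mean. The same is true, with the same variances, of the list (scores, $\Gamma$, $(H_t)_t$, $Z$) produced by ${\sf Sketch}(S\setminus\{i\})$. The means of this second process, evaluated at the $i$-transcript, are given by the replay.

For block $j$, let $\Delta_j$ be the first mean minus the second, divided by the standard deviation. Let $z_j$ be the standard Gaussian noise used in the run. The log-likelihood ratio of the two processes is
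$$\mathcal L_i=\sum_j\big(\langle\Delta_j,z_j\rangle+\tfrac12\|\Delta_j\|_F^2\big).\tag{1}$$
The run *passes* if $\mathcal L_i\le1$ for every $i\in S$.

> **Algorithm 2: Private completion**
>
> *Global component.* Perform $\Lambda$ independent rounds of the following steps.
>
> 1. Put each user in $S_0$ independently with probability $\phi=w/(2m)$. A *half-sample* keeps each member of $S_0$ independently with probability $1/2$.
> 2. With probability $1/2$, end the round with output $\bot$.
> 3. Draw $j$ uniformly from $\{0,\dots,\lceil1/\delta\rceil-1\}$. Run $\sf Sketch$ on $j$ independent half-samples. If some run does not pass, end the round with output $\bot$.
> 4. Output ${\sf Sketch}(S)$ for one more independent half-sample $S$.
>
> Publish the orthogonal projector $\Pi$ onto the row space of the first output other than $\bot$. If there is none, publish $\Pi=0$.
>
> *Local component.* With the reserved batch, user $i$ computes $Y_i={\sf S}(Y^*)_i\,\Pi$.

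### 3.1 Privacy and utility analysis

**Theorem 3.1.** *Algorithm 2 is $(\epsilon,\delta)$-Joint DP, with no assumption on the data. It uses ${\sf poly}(m,n,1/\delta)$ arithmetic operations.*

The proof is in Appendix B.1.

**Theorem 3.2** (Generalization error). *For every $r\ge1$ and $Y^*\in\mathcal Y_r$, the output of Algorithm 2 satisfies*
$$\mathbb E\,F(Y)=O\left(\Lambda^{18}\sqrt r\left(\sqrt{\frac{n}{\epsilon m s^{2/3}}}+\frac1{s^{1/3}}+\sqrt{\frac sn}\right)\right),$$
*where the expectation is over $\Omega$ and the algorithm.*

The proof is in Appendix B.2 and rests on the analysis of the pilot in Appendix A. The algorithm does not need to know $r$. We have not optimized the logarithmic factor, and we make no claim about practical performance.

*Remark 1.* Users can discard ratings, so the last term does not obstruct consistency for large $s$. Let $r$ and $\epsilon$ be constant, $\delta\ge n^{-O(1)}$ and $s\ge\Lambda^{57}$. After thinning to $\min\{s,n/\Lambda^{38}\}$ ratings per user, the error is $o(1)$ once $m\ge{\sf polylog}(n)\cdot n/s^{2/3}$.

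## 4 A matching lower bound

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $C\ln^3n\le s\le n/2$, $1/s\le\epsilon\le1$ and $\delta\le\epsilon/\sqrt s$. For every $r\ge1$ and every $(\epsilon,\delta)$-Joint DP algorithm, some $Y^*\in\mathcal Y_r$ has*
$$\mathbb E\,F(Y)\ge c\min\left\{1,\sqrt{\frac{rn}{m(\epsilon s)^{2/3}}}\right\}.$$

The proof is in Appendix B.3. It perturbs clusters of identical users by a low-rank matrix. The rank is large enough for the revealed perturbations to behave like independent fingerprints, and small enough to respect the nuclear norm bound.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, let $\epsilon$ be constant, $\delta\ge n^{-O(1)}$, $s\le n^{3/5}$ and $m\le n$. Then the minimax error over $\mathcal Y_r$ is*
$$\tilde\Theta\Big(\min\Big\{1,\sqrt{rn/(ms^{2/3})}\Big\}\Big).$$

Indeed, the first term of Theorem 3.2 dominates in this range, and $Y=0$ has error at most 1. For constant $r$, Remark 1 and Theorem 4.1 locate the threshold at $m=\tilde\Theta(n/s^{2/3})$ throughout ${\sf polylog}(n)\le s\le n/2$.

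## 5 Future directions

Our error bounds differ by a factor $\epsilon^{-1/6}$, and we have not determined the optimal error for $m>n$. It would also be useful to replace the audit by a procedure whose running time is polynomial in $\log(1/\delta)$.

## Appendix A: Analysis of the pilot

Assume $q\ge\Lambda^{32}$, and fix a set $S$ with $|S|\le w$. Write $Y^*_S$ for the corresponding rows of $Y^*$. Put
$$\xi=\Lambda^3u,\qquad\kappa=\Lambda^5u,\qquad\tau=n/a .$$
The definitions give
$$a\ge\Lambda^{16},\qquad w\le a^2g=n,\qquad u^2=ag=\tau,\qquad \tau^2=gn,\qquad u\sqrt q\le u/\sqrt\rho=g .$$
In particular $\Lambda^8u\le\sqrt n$. Since $a\sigma_1=\sqrt q\,n$, we have $b_1=16\sqrt n$. Also $b_{t+1}\ge0.9\,b_t$. The choice of $T$ therefore gives
$$\Lambda^8u\le b_{T+1}\le2\Lambda^8u,\qquad 1\le\sigma_{T+1}\le4\Lambda^{16}g,\qquad T\le2\Lambda\ln n\le\Lambda^2/2 .$$
So there are enough batches.

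We write *w.h.p.* for "except with probability $n^{O(1)}e^{-\Lambda}$", with an absolute constant in the exponent. Union bounds over polynomially many events are implicit. Whenever a fresh batch is used, we first condition on everything that precedes it.

### A.1 Existing results

The matrix Bernstein inequality [Tro12, Theorem 1.6] implies the following. Let $M_k$ be independent, centered $d_1\times d_2$ matrices with $\|M_k\|\le x$, such that $\|\sum\mathbb EM_kM_k^\top\|$ and $\|\sum\mathbb EM_k^\top M_k\|$ are at most $x^2$. Then
$$\Pr\Big[\big\|\textstyle\sum_k M_k\big\|>\Lambda x\Big]\le(d_1+d_2)e^{-\Lambda}.\tag{2}$$
For vectors, the variance condition reads $\sum\mathbb E\|M_k\|^2\le x^2$.

Let $G$ be a $k\times d$ standard Gaussian matrix and $M$ a fixed matrix. Each of the following holds with probability at least $1-e^{-x^2/2}$ ([HMT11, Propositions 10.1 and 10.3]; [DS01, Theorem II.13], for $d\le k$):
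$$\begin{gathered}\|GM\|_F\le(\sqrt k+x)\|M\|_F,\qquad \|GM\|\le(\sqrt k+x)\|M\|+\|M\|_F,\\ \sigma_{\min}(G)\ge\sqrt k-\sqrt d-x.\end{gathered}\tag{3}$$
For $k=q$, the first bound gives $\|GM\|_F\le2\sqrt q\|M\|_F$ w.h.p.

### A.2 Products of sampled matrices

All dimensions below are at most $n$.

**Lemma A.1.** *Let $B$ be a fixed matrix with entries at most $x\sqrt\rho$ in absolute value. Let $H$ be a fixed matrix with columns of norm at most $y$, and $v$ a fixed vector. The following hold w.h.p.*

1. *If all lines of $B$ have norm at most $x$, then $\|{\sf N}(B)\|\le\Lambda x/\sqrt\rho$ and $\|H{\sf N}(B)v\|\le\Lambda xy\|v\|/\sqrt\rho$.*
2. *If $\|B\|_F\le x$, then $\|H{\sf N}(B)\|_F\le\Lambda xy/\sqrt\rho$.*
3. *$\big|\rho^{-1/2}\|{\sf P}_{\Omega'}(B)\|_F-\|B\|_F\big|\le\Lambda x$.*

*Proof.* Write ${\sf N}(B)=\sum\eta_{lj}B_{lj}e_le_j^\top$. The $\eta_{lj}$ are independent and centered, with $|\eta_{lj}|\le1/\rho$ and $\mathbb E\eta_{lj}^2\le1/\rho$.

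In part 1, the summands of ${\sf N}(B)$ have norm at most $x/\sqrt\rho$, and both variance matrices are diagonal with entries at most $x^2/\rho$. The summands of $H{\sf N}(B)v$ have norm at most $xy\|v\|/\sqrt\rho$ and total variance at most $\rho^{-1}y^2\sum_{l,j}B_{lj}^2v_j^2\le x^2y^2\|v\|^2/\rho$. In part 2, view $H{\sf N}(B)$ as a vector. The corresponding bounds are $xy/\sqrt\rho$ and $x^2y^2/\rho$. Apply (2) in each case.

For part 3, apply (2) to $\sum\eta_{lj}B_{lj}^2$. The squares of the two quantities then differ by at most $\Lambda x\max\{x,\|B\|_F\}$. If $\|B\|_F\ge x$, divide by $\|B\|_F$. Otherwise take square roots. ∎

Call $B$ *$h$-flat* if $\|B\|\le1$, its lines have norm at most $h$, and its entries are at most $h\sqrt\rho$ in absolute value. For $j\in[\Lambda]$, let $B_j=B$ and $A_j={\sf S}_j(B)$, both transposed when $j$ is even. For an interval $I\subseteq[\Lambda]$, let $A_I$ and $B_I$ be the ordered products, and let $R_I=A_I-B_I$. Call $I$ *long* if $|I|\ge\Lambda/3$.

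**Lemma A.2.** *Let $h\ge1/n$ and $\gamma:=\Lambda h/\sqrt\rho\le\Lambda^{-7}$. Let $B,B'$ be $h$-flat, sampled with the same batches, and suppose $\|B-B'\|_F\le h$. W.h.p. the following hold for $B$, and likewise for $B'$.*

1. *For all $I$, $\|A_I\|\le2$ and $\|R_I\|\le2\Lambda\gamma$. The rows of $A_1$ have norm at most $2\gamma$.*
2. *For long $I$, the lines of $R_I$ have norm at most $3\Lambda\gamma h$, and those of $A_I$ at most $2h$.*
3. *The entries of $A_{[\Lambda]}$ are at most $4h^2$ in absolute value.*
4. *For $I=[1,\Lambda]$ and $I=[2,\Lambda]$, we have $\|R_I-R'_I\|_F\le7\Lambda^2\gamma h$.*

*Proof.* Let $N_j=A_j-B_j$. Lemma A.1(1) gives $\|N_j\|\le\gamma$. Hence $\|R_I\|\le(1+\gamma)^\Lambda-1$, and the rows of $A_1$ have norm at most $h+\gamma$. This proves part 1.

For part 2, let $I=[c,d]$ and let $e$ be a coordinate vector. Expanding according to the last factor of type $B_j$ gives
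$$R_Ie=R_{[c,d-1]}B_de+\sum_{j=c}^{d-1}A_{[c,j-1]}B_jN_{j+1}\cdots N_de+N_c\cdots N_de .$$
The first term has norm at most $2\Lambda\gamma h$. The vector $v=N_{j+2}\cdots N_de$ is independent of $N_{j+1}$, so Lemma A.1(1) gives
$$\|B_jN_{j+1}v\|\le\gamma h\|v\|\le h\gamma^{d-j}.$$
The sum therefore has norm at most $4\gamma h$. The last term has norm at most $\gamma^{|I|}\le\gamma/n\le\gamma h$. This bounds the columns of $R_I$, and the rows are symmetric. The lines of $B_I$ have norm at most $h$, which gives the bound for $A_I$.

For part 3, split $[\Lambda]$ into two long intervals and use part 2 with Cauchy–Schwarz.

For part 4, put $D_j=B_j-B'_j$. Subscripts $<j$ and $>j$ refer to the two parts of $I\setminus\{j\}$. Telescoping gives
$$R_I-R_I'=\sum_{j\in I}\big(A_{<j}D_jA'_{>j}-B_{<j}D_jB'_{>j}\big)+\sum_{j\in I}A_{<j}(N_j-N_j')A'_{>j}.$$
By part 1, each term of the first sum has Frobenius norm at most $6\Lambda\gamma h$.

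In each term of the second sum, one of the two outer products is long. It is independent of batch $j$, and its lines have norm at most $2h$. The other has spectral norm at most 2. Apply Lemma A.1(2) to $B-B'$ with $x=y=2h$, transposing if necessary. This bounds the term by $8\gamma h$. The total is at most $\Lambda(6\Lambda+8)\gamma h$. ∎

### A.3 Stability under deletion

Let $E_t$ be the residual at the start of stage $t$, and $\tilde E_t$ the residual after the update. For a user $i$, let $B^\circ$ denote $B$ with row $i$ set to zero.

**Lemma A.3.** *W.h.p., for all $i\in S$ and $t\le T+1$:*

- *(a) $E_t$ and $E'_t$ have spectral norm at most $\sigma_t$, and entries at most $ta$ in absolute value.*
- *(b) The lines of $E_t$ have norm at most $b_t/2$.*
- *(c) $\|E_t^\circ-E_t'\|_F\le(t-1)\xi\le\kappa$.*

*Moreover, for $t\le T$:*

- *(d) $\|P_t\|\le2$, the rows of $P_t$ have norm at most $2\Lambda u/b_t$, $\|Q_t\|_F\le\sqrt w\,b_t$, and $\|Q_t-Q_t'\|_F\le\kappa$.*
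- *(e) The vectors of mean scores at stage $t$ in the run and in the replay, omitting row $i$, are within Euclidean distance $2\kappa$.*
- *(f) Stage $t$ deactivates at most $256\|Y^*_S\|_{\sf nuc}/a$ lines.*

*Proof.* Claims (a)–(c) hold at $t=1$. Assume them at stage $t$, and set $B=E_t/\sigma_t$, $B'=E_t'/\sigma_t$ and $h=b_t/\sigma_t\ge1/n$. Since $\kappa\le b_t/2$ and $ta\le\Lambda^8a\le b_t\sqrt\rho$, both matrices are $h$-flat and $\|B-B'\|_F\le h$. From $b_t^2\le a\sigma_t$ we get
$$\sigma_th^2\le a,\qquad\sigma_t\gamma h\le\Lambda u,\qquad\gamma\le\Lambda u/b_t\le\Lambda^{-7}.$$
Thus Lemma A.2 applies.

*The update.* Let $d=(\Lambda-1)/2$ and $\Psi(B)=B-B(B^\top B)^d/\Lambda$. Then
$$\tilde E_t=\sigma_t\Psi(B)-\frac{\sigma_t}\Lambda R_{[\Lambda]}.\tag{4}$$
The function $f(x)=x-x^\Lambda/\Lambda$ is odd, increasing and 1-Lipschitz on $[-1,1]$. Hence
$$\|\tilde E_t\|\le\sigma_t(1-1/\Lambda+2\gamma)\le\sigma_{t+1}.$$
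Each entry changes by at most $4\sigma_th^2/\Lambda\le a$. The same bounds hold in the replay. Setting lines to zero preserves them, which proves (a) at $t+1$.

The map $\Psi$ is 1-Lipschitz in Frobenius norm on matrices of spectral norm at most 1. To see this, apply $f$ to the symmetric dilations $M,M'$ of two such matrices. With eigenpairs $(\lambda_k,v_k)$ and $(\lambda'_l,v'_l)$,
$$\|f(M)-f(M')\|_F^2=\sum_{k,l}(f(\lambda_k)-f(\lambda'_l))^2\langle v_k,v'_l\rangle^2\le\|M-M'\|_F^2 .$$

Next, $B^\top B-B^{\circ\top}B^\circ=B_i^\top B_i$ has Frobenius norm at most $h^2$. So the $d$-th powers of these two matrices differ by at most $dh^2$, and $\|\Psi(B)^\circ-\Psi(B^\circ)\|_F\le h^2/2$. With Lemma A.2(4),
$$\|\tilde E_t^\circ-\tilde E_t'\|_F\le(t-1)\xi+a/2+7\Lambda^2u\le t\xi .$$
Apart from row $i$, the run and the replay deactivate the same lines. This proves (c) at $t+1$.

Since $Q_t=\frac{\sigma_t}\Lambda\big((B^\top B)^d+R_{[2,\Lambda]}\big)$, the same estimates give
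$$\|Q_t-Q'_t\|_F\le\frac{\sigma_t}\Lambda\big(dh^2+2d\|B^\circ-B'\|_F+7\Lambda^2\gamma h\big)\le t\xi .$$
Also $\|Q_t\|_F\le\frac{\sigma_t}\Lambda\|A_2\|\,\|A_{[3,\Lambda]}\|_F\le4\sqrt w\,b_t/\Lambda$. The bounds on $P_t$ follow from Lemma A.2(1). This proves (d).

*The filter.* Apply Lemma A.1(3) with $x=\Lambda^2u$. The sampled norm of each line of $\tilde E_t$ is within $\xi\le b_{t+1}/16$ of its true norm. W.h.p. each score noise is also at most $b_{t+1}/16$ in absolute value. Therefore surviving lines have norm at most $3b_{t+1}/8$, which proves (b) at $t+1$. Deactivated lines have norm greater than $b_{t+1}/8$.

For (e), first replace $\tilde E_t$ by $\tilde E_t^\circ$. For $x\ge x'\ge0$ and $c>0$,
$$\max\{c,x\}-\max\{c,x'\}\le(x^2-x'^2)/(2c).$$
So the mean score of column $j$ changes by at most $4\,{\sf P}_{\Omega'}(\tilde E_t)_{ij}^2/(\rho b_{t+1})$, and the other rows are unaffected.

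The matrix $\Psi(B)$ is obtained from $B$ by right multiplication with a contraction, and also by left multiplication with one. The last term of (4) has lines of norm at most $3\Lambda u\le\xi$. Hence an update increases the norm of a line by at most $\xi$. The sampled norm of row $i$ is thus at most $b_t/2+2\xi\le b_{t+1}$. As the entries are at most $\Lambda^2a$, the vector of changes has norm at most $4\Lambda^2u$.

Now replace $\tilde E_t^\circ$ by $\tilde E_t'$. Each entry lies in two lines, so by Lemma A.1(3) the vector of mean scores moves by at most
$$\sqrt{2/\rho}\,\|{\sf P}_{\Omega'}(\tilde E_t^\circ-\tilde E_t')\|_F\le\sqrt2(\kappa+2\xi).$$
The two bounds sum to at most $2\kappa$.

*Counting deactivated lines.* No line ever has norm above $\sqrt n+T\xi\le2\sqrt n$. So nothing is deactivated if $b_{t+1}=16\sqrt n$. Otherwise $b_{t+1}^2=a\sigma_{t+1}$.

Unroll (4) over all stages so far, using the contractions on the right. This gives $\tilde E_t=M+M'$, where $\|M\|_{\sf nuc}\le\|Y^*_S\|_{\sf nuc}$ and the rows of $M'$ have norm at most $\kappa$. Let $K$ consist of the rows of $\tilde E_t$ deactivated at this stage, with zeros elsewhere. Each of these rows has norm above $b_{t+1}/8\ge2\kappa$. Therefore
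$$\|K\|_F^2=\langle K,M\rangle+\langle K,M'\rangle\le\sigma_{t+1}\|Y^*_S\|_{\sf nuc}+\tfrac12\|K\|_F^2 .$$
Each such row contributes at least $a\sigma_{t+1}/64$ to $\|K\|_F^2$, so there are at most $128\|Y^*_S\|_{\sf nuc}/a$ of them. Using the contractions on the left gives the same bound for columns. ∎

From now on, $E$ and $X$ denote the final matrices. The rows of $X$ have norm at most $2\sqrt n$, and those of $X'$ at most $3\sqrt n$. Also $X^\circ-X'=E'-E^\circ$. By (3), Lemma A.1(1) and Lemma A.3, w.h.p.
$$\max_l\{\|U_l\|,\|U'_l\|\}\le6,\qquad\|U^\circ-U'\|_F\le\frac{2\kappa}{\sqrt n}\le1,\qquad\|{\sf S}(E)\|\le5\Lambda^{16}g.\tag{5}$$

**Lemma A.4.** *A run of ${\sf Sketch}(S)$ passes the audit w.h.p.*

*Proof.* Fix $i$. We bound the vectors $\Delta_j$ in (1).

For the scores of one stage, Lemma A.3(e) gives $\|\Delta_j\|\le2\kappa\Lambda/b_{t+1}\le2\Lambda^{-2}$. For $\Gamma$, we have $\Delta_j=0$.

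For $\tilde H_t$, the difference of means is $(U-U')^\top P_t$. Separate row $i$ from the other rows and use $b_t\le16\sqrt n$:
$$\|(U-U')^\top P_t\|_F\le\frac{12\Lambda u}{b_t}+\frac{4\kappa}{\sqrt n}=O(\Lambda^{-2})\,\theta_t .$$

For $Z$, note that $X$ agrees with $\sum_tP_tQ_tW$ on the active rows, and that $U-U'$ vanishes on the other rows. Thus
$$\sum_t(\tilde H_t-H_t)Q_tW=(U-U')^\top X .$$
Moreover, $X+E$ and $X'+E'$ agree outside row $i$, and $U'_i=0$. Given the preceding transcript, the difference of means is therefore
$$U'^\top{\sf N}(E-E')+(U-U')^\top{\sf S}(E)+\sum_t\tilde H_t(Q_t-Q'_t)W.$$
We bound the three terms in Frobenius norm.

- The last batch is independent of $U'$, $E$ and $E'$. Lemma A.1(2), with $x=b_{T+1}$ and $y=6$, bounds the first term by $12\Lambda^9g$.
- By (5), the second term is at most $35\Lambda^{16}g$.
- By (3) applied to $H_t$, and the bound above on $\tilde H_t-H_t$, the third term is at most $\sum_t3\sqrt q\,\theta_t\kappa\le2\Lambda^6g$. Here we used $\theta_t\le1/\Lambda$ and $u\sqrt q\le g$.

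The standard deviation of this block is $\Lambda^{17}g$, so $\|\Delta_j\|_F=O(1/\Lambda)$.

Altogether, w.h.p. $V:=\sum_j\|\Delta_j\|_F^2\le v_0$, where $v_0=O(\Lambda^{-2})$. Each $\Delta_j$ is determined before $z_j$ is drawn. Hence $\exp(\lambda\sum_j\langle\Delta_j,z_j\rangle-\lambda^2V/2)$ has mean 1. Taking $\lambda=1/(2v_0)$ gives
$$\Pr\Big[\sum_j\langle\Delta_j,z_j\rangle>\tfrac12,\ V\le v_0\Big]\le e^{-1/(8v_0)}\le e^{-\Lambda}.$$
So $\mathcal L_i\le1$ w.h.p. A union bound over $i$ finishes the proof. ∎

### A.4 Accuracy of the sketch

**Lemma A.5.** *Let $\Pi$ project onto the row space of ${\sf Sketch}(S)$. W.h.p.,*
$$\|Y^*_S(I-\Pi)\|_F^2=O(\Lambda^9\tau\|Y^*_S\|_{\sf nuc}).$$

*Proof.* Write $Z=\Gamma^\top X^\top X/\sqrt{nq}+\mathcal E$. By (3), (5) and Lemma A.3(d),
$$\|\mathcal E\|\le6\sqrt w\cdot5\Lambda^{16}g+\sum_t2\theta_t\sqrt{qw}\,b_t+3\Lambda^{17}g\sqrt n=O(\Lambda^{17}g\sqrt n).$$

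Split $X^\top X=M_1+M_2$, where $M_1$ contains the eigenvalues above $64\tau^2$. Since $\|X\|_F^2\le4wn=4q\tau^2$, the rank of $M_1$ is at most $q/16$, and $\|M_2\|_F\le16\sqrt q\,\tau^2$. The matrix $\Gamma$ is independent of $X$. So (3) gives, w.h.p.,
$$\|\Gamma^\top M_2\|=O(\sqrt q\,\tau^2),\qquad\|\Gamma^\top M_1x\|\ge\tfrac12\sqrt q\,\|M_1x\|\quad\text{for all }x.$$

If $x$ is a unit vector with $Zx=0$, then
$$\|M_1x\|\le2\sqrt n\|\mathcal E\|+O(\tau^2)=O(\Lambda^{17}\tau^2).$$
Hence $\|X(I-\Pi)\|=O(\Lambda^9\tau)$. Since $\|E\|\le4\Lambda^{16}g\le4\tau$, the same bound holds for $Y^{\sf act}=X+E$. Consequently
$$\|Y^{\sf act}(I-\Pi)\|_F^2\le\|Y^{\sf act}\|_{\sf nuc}\,\|Y^{\sf act}(I-\Pi)\|=O(\Lambda^9\tau\|Y^*_S\|_{\sf nuc}).$$
Finally, each line has at most $n$ entries. By Lemma A.3(f), $\|Y^*_S-Y^{\sf act}\|_F^2\le256\,T\tau\|Y^*_S\|_{\sf nuc}$. ∎

## Appendix B: Omitted proofs

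### B.1 Proof of privacy

*Proof of Theorem 3.1.* A user's batch labels depend only on her own record. We may therefore treat them as part of the record and fix them arbitrarily.

Let $i\in S$. When a run passes, the density of its $i$-transcript is at most $e$ times the corresponding density for $S\setminus\{i\}$. Integrate, and average over the score noise of row $i$. For every event $O$,
$$\Pr[{\sf Sketch}(S)\in O]\le e\Pr[{\sf Sketch}(S\setminus\{i\})\in O]+\Pr[{\sf Sketch}(S)\text{ does not pass}].$$

Now fix $S_0\ni i$. Let $\mu$ be the output law of $\sf Sketch$ on a half-sample of $S_0$, and let $f$ be the probability that this run does not pass. Define $\mu'$ and $f'$ likewise for $S_0\setminus\{i\}$. Averaging the last display gives $\mu(O)\le e\mu'(O)+f$. A half-sample omits $i$ with probability $1/2$, so $f'\le2f$.

Let $M=\lceil1/\delta\rceil$. Step 3 lets the round continue with probability $\pi(f)$, where
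$$\pi(x)=\frac1M\sum_{j<M}(1-x)^j .$$
The function $\pi$ is nonincreasing. The function $x\pi(x)=(1-(1-x)^M)/M$ is nondecreasing and at most $\delta$. Thus $\pi(f)\le2\pi(f')$, and
$$\pi(f)\mu(O)\le2e\,\pi(f')\mu'(O)+\delta .$$
The probability of $\bot$ always lies in $[1/2,1]$. So for every event, its probability under steps 2–4 on $S_0$ is at most $2e$ times its probability on $S_0\setminus\{i\}$, plus $\delta$.

Let $\mathbb P$ be the law of a whole round, and $\mathbb P_{-i}$ its law conditioned on $i\notin S_0$. The latter does not depend on the record of user $i$. We obtain
$$(1-\phi)\,\mathbb P_{-i}(O)\le\mathbb P(O)\le(1+5\phi)\,\mathbb P_{-i}(O)+\phi\delta .$$
Hence a round is $(7\phi,\phi\delta)$-DP. Since $\phi\le\epsilon/(8\Lambda)$, basic composition shows that $\Pi$ is $(\epsilon,\delta)$-DP. The predictions for users other than $i$ depend only on $\Pi$ and their own records, which gives Joint DP.

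There are at most $\Lambda M$ runs, each with at most $m$ replays. This gives the running time. ∎

### B.2 Proof of utility

*Proof of Theorem 3.2.* Let $q_0$ be the minimum in the definition of $q$, before rounding. Then
$$\frac1{q_0}\le4\Lambda^3\max\Big\{s^{-2/3},\ \frac sn,\ \frac n{\epsilon ms^{2/3}}\Big\}.$$
If $q<\Lambda^{32}$, then $F(0)\le1\le\Lambda^{16}/\sqrt{q_0}$, and we are done. Otherwise it suffices to prove $\mathbb EF(Y)=O(\Lambda^9\sqrt{r/q})$.

Except with probability $2^{-\Lambda}$, some round gets past step 2. Consider the first such round, and generate its step 4 whether or not that step is reached. The set $S$ of this step contains each user independently with probability $\psi=w/(4m)$. By a Chernoff bound, $|S_0|\le w$ w.h.p. Lemmas A.4 and A.5 then apply to each run of the round. So, except with probability $\lceil1/\delta\rceil n^{O(1)}e^{-\Lambda}\le1/n$, all audits pass and the published $\Pi$ satisfies Lemma A.5.

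We next pass from $S$ to all users. Let $k=\|Y^*\|_{\sf nuc}$. Split $Y^*=Y^{(1)}+Y^{(2)}$, where $Y^{(1)}$ contains the singular values above $\tau/\sqrt\psi$. Then $\|Y^{(2)}\|_F^2\le k\tau/\sqrt\psi$.

Let $V$ be the matrix of left singular vectors of $Y^{(1)}$. The rows of $Y^*$ have squared norm at most $n$, so $\|V_i\|^2\le n\psi/\tau^2=\psi/g$. By (2), w.h.p.
$$\Big\|\psi^{-1}\sum_{i\in S}V_i^\top V_i-I\Big\|\le\frac\Lambda{\sqrt g}\le\frac12 .$$
On this event,
$$\|Y^{(1)}(I-\Pi)\|_F^2\le\frac2\psi\|Y^{(1)}_S(I-\Pi)\|_F^2\le\frac4\psi\Big(\|Y^*_S(I-\Pi)\|_F^2+\|Y^{(2)}_S\|_F^2\Big).$$

We have $\mathbb E\|Y^{(2)}_S\|_F^2=\psi\|Y^{(2)}\|_F^2$. Factoring $Y^*=LR^\top$ with $\|L\|_F^2=\|R\|_F^2=k$ shows that $\mathbb E\|Y^*_S\|_{\sf nuc}\le\sqrt k\,\mathbb E\|L_S\|_F\le\sqrt\psi\,k$. On the exceptional events, $\|Y^*(I-\Pi)\|_F^2\le mn$. Therefore
$$\mathbb E\|Y^*(I-\Pi)\|_F^2=O\big(\Lambda^9k\tau/\sqrt\psi+m\big)=O\big(\Lambda^9mn\sqrt{r/q}\big).$$

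The reserved batch is independent of $\Pi$, and $\Pi$ has rank at most $q$. Hence
$$\mathbb E\|Y-Y^*\|_F^2=\mathbb E\|Y^*(I-\Pi)\|_F^2+\mathbb E\|{\sf N}(Y^*)\Pi\|_F^2 .$$
The last term is at most $mq/\rho=mnq/a^3\le mn/\sqrt q$. ∎

### B.3 Proof of the lower bound

*Proof of Theorem 4.1.* We may assume that the algorithm clips its inputs and outputs to $[-1,1]$. For a small constant $c_1$, put
$$N=c_1s^{1/3}\epsilon^{-2/3},\qquad\ell=\min\{m,\lfloor Nn/s\rfloor\},\qquad D=\lceil100N\rceil,\qquad\nu=\frac1{8\sqrt D}.$$
Choose $C$ large in terms of $c_1$. Then $n$ is large, $N\ge\ln n$, and $1\le\ell\le n$.

*One cluster.* Let $v$ be uniform on $[-\frac12,\frac12]^n$. Let $\Phi\in\mathbb R^{\ell\times D}$ have i.i.d. $\mathcal N(0,1/D)$ entries, and let $G\in\mathbb R^{D\times n}$ be standard Gaussian. Give $\ell$ users the rows of
$$B=\mathbf 1v^\top+\nu\Phi G.$$
The data of all other users will be independent of this cluster, so we count it as part of the algorithm's randomness.

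Call the draw *admissible* if the rows of $\Phi$ have norm at most 2 and the columns of $G$ have norm at most $2\sqrt D$. This has probability $1-O(1/n)$. For an admissible draw, $|B_{ij}|\le1$ and
$$\|B\|_{\sf nuc}\le\tfrac12\sqrt{\ell n}+\nu\|\Phi\|_F\|G\|_F\le\sqrt{\ell n}.$$
We do not condition on admissibility yet.

Let $\Omega_i$ be the set of items rated by user $i$, and $T_j$ the set of users in the cluster who rate item $j$. By Chernoff bounds and (3), with probability $1-O(1/n)$, all $i$ and $j$ satisfy
$$|\Omega_i|\le3s/2,\qquad|T_j|\le D/16,\qquad\Sigma_j:=\Phi_{T_j}\Phi_{T_j}^\top\succeq I/4 .$$
Fix such a pair $(\Omega,\Phi)$. Given $v$, the revealed columns are independent, with laws $\mathcal N(v_j\mathbf 1,\nu^2\Sigma_j)$. Define
$$(z_{ij})_{i\in T_j}=\nu^{-2}\Sigma_j^{-1}(B_{T_j,j}-v_j\mathbf 1).$$
The cross-covariance of this vector with $B_{T_j,j}$ is the identity. So, given $v$, the variables $(z_{ij})_{j\in\Omega_i}$ are independent centered Gaussians of variance at most $4/\nu^2$. They are also independent of the revealed ratings of all users other than $i$.

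Fix a user $l$ in the cluster. Integration by parts in $v_j$, followed by differentiation of the Gaussian density, gives
$$2\,\mathbb E[v_jY_{lj}]=\mathbb E\Big[(\tfrac14-v_j^2)\,Y_{lj}\sum_{i\in T_j}z_{ij}\Big].$$
Summing over $j\notin\Omega_l$,
$$2\sum_{j\notin\Omega_l}\mathbb E[v_jY_{lj}]=\sum_{i\ne l}\mathbb EK_i,\qquad K_i:=\sum_{j\in\Omega_i\setminus\Omega_l}(\tfrac14-v_j^2)\,Y_{lj}z_{ij}.\tag{6}$$

Define $K_i'$ by the same formula, with $Y_l$ computed after the ratings of user $i$ are replaced by zeros. By independence, $\mathbb EK_i'=0$ and $\mathbb E|K_i'|=O(\sqrt s/\nu)$. Both $|K_i|$ and $|K_i'|$ are at most $\sum_j|z_{ij}|$, whose expectation is $O(s/\nu)$.

Since $l\ne i$, Joint DP applies to $Y_l$. Condition on $(v,G)$, and integrate the privacy inequality over the tails of the positive and negative parts of $K_i$. This yields
$$\mathbb EK_i\le\mathbb EK_i'+(e^\epsilon-1)\,\mathbb E|K_i'|+2\delta\,\mathbb E\sum_j|z_{ij}|=O(\epsilon\sqrt s/\nu).$$
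So (6) is at most $O(\ell\epsilon\sqrt{sD})=O(c_1^{3/2}n)$.

At least $n/4$ items lie outside $\Omega_l$, and $\mathbb Ev_j^2=1/12$. For small $c_1$,
$$\mathbb E\|Y_l-v^\top\|^2\ge n/48-O(c_1^{3/2}n)\ge n/50.$$

Now average over $(\Omega,\Phi)$ and condition on admissibility. The loss $\|Y_l-v^\top\|^2$ is at most $9n/4$, and the excluded events have probability $O(1/n)$. So its expectation remains at least $n/60$. Under the same conditioning, $\mathbb E\|B_l-v^\top\|^2\le2\nu^2n\le n/3200$. Therefore
$$\mathbb E\|Y_l-B_l\|^2\ge n/120-n/3200\ge n/200.$$

*Many clusters.* Stack $d=\lfloor\min\{\sqrt{rm/\ell},\,m/\ell\}\rfloor\ge1$ independent admissible clusters, and fill the remaining rows with zeros. The resulting matrix has nuclear norm at most $d\sqrt{\ell n}\le\sqrt{rmn}$, so it lies in $\mathcal Y_r$. The bound above applies to every user of every cluster, so
$$\mathbb E\,F(Y)\ge\frac{d\ell}{200\,m}\ge\frac1{400}\min\Big\{1,\sqrt{r\ell/m}\Big\}.$$
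Some matrix in the support has at least this expected error. Either $\ell=m$ or $\ell\ge c_1n/(2(\epsilon s)^{2/3})$, and the theorem follows in both cases. ∎
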